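# Isotonic Least Squares Is Minimax up to One Logarithm on Every Partial Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic regression fits a nondecreasing function to partially ordered data by least squares. The estimator is known to be nearly minimax on lattices and on nearly uniform random designs of fixed dimension. This paper determines how far from minimax it can be on an arbitrary design. We show that on every finite partial order, and at every monotone signal, its risk is bounded by the local minimax risks around that signal, summed over dyadic radii. In particular, for unit noise and signals of unit range, if the minimax risk is $R$, then least squares has risk $O(R\log(e/R))$ with an absolute constant. It is therefore always within a factor $O(\log n)$ of optimal. We construct designs in the plane on which this factor is attained, and we find the sharp dependence on the signal-to-noise ratio. The upper bounds extend to binary labels and to misspecified models.

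## 1 Introduction

Monotonicity is among the most common forms of prior knowledge in statistical learning. The chance of a default increases with debt, and the chance of a disease increases with each of its risk factors. Isotonic least squares is the standard way to use such knowledge. It has no tuning parameter, it is computable in polynomial time, and it applies to any set of inputs that carries a partial order. In applications these inputs may be correlated, clustered, discrete or high dimensional, whereas the optimality theory of the estimator concerns regular designs. We address the following question:

> *How much worse than the best estimator can isotonic least squares be on an arbitrary design?*

On a totally ordered design of size $n$, the estimator attains the minimax rate $n^{-2/3}$ for bounded signals [25]. On a cubic lattice of dimension $d\ge2$, it is within a factor $\log^4 n$ of the rate $n^{-1/d}$ [7, 17]. A similar statement holds for random designs whose density is bounded above and below, with constants depending on $d$ and on the density [17]. The logarithmic factors were later reduced in [16, 22]. These proofs rely on the geometry of the design. Deng and Zhang [10] consider general directed graphs. They observe that applying univariate bounds along chains typically falls short of the minimax rate, and they suggest that the complexity of the upper sets of a partial order may make least squares suboptimal. Their minimax results are for a different, block-based estimator on lattice and random designs.

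General theory does not settle the question. Multivariate monotone classes have divergent entropy integrals [15], and in this regime empirical risk minimization can lose a power of $n$ [3]. Such losses occur for least squares over convex sets [8], including the natural example of convex regression [19]; see also [23, 26].

We show that no partial order produces such a loss at a fixed signal-to-noise ratio. *The largest possible ratio between the worst-case risk of isotonic least squares and the minimax risk is of order exactly $\log n$.* The upper bound assumes nothing about the design, and its constant does not depend on the dimension. The lower bound already holds for points in the plane.

The main difficulty is that an arbitrary partial order offers no entropy estimate to start from. We therefore compare the two risks without evaluating either. We write the squared error as an integral, over thresholds, of errors made by level sets. Han [16] showed, under entropy conditions, that set structure can make empirical risk minimization optimal over very large classes. On a chain, Klusowski [18] averages over thresholds to compare monotone fits with two-valued ones. Our new step is a chaining argument in which the domain grows with the scale: at scale $s$, we approximate a level set only on the band where the signal is within $10s$ of the threshold. Monotonicity allows hard testing problems on disjoint bands to be stacked into a single problem. As a result, the total cost of each scale, over all thresholds, is at most a constant times a minimax risk.

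### 1.1 Learning setting

Let $(P,\preceq)$ be a partially ordered set with $n$ elements, called the *design*. The main example is a set of $n$ distinct points of $\mathbb R^d$ with the coordinatewise order. When $d=2$ we call the design *planar*. A function $f:P\to\mathbb R$ is *isotonic* if $x\preceq y$ implies $f(x)\le f(y)$. We write $\mathcal F$ for the class of isotonic functions and set
$$
\mathcal F_V=\{g\in\mathcal F:0\le g\le V\},\qquad \mathcal B(f,s)=\{g\in\mathcal F:\|g-f\|_\infty\le s\}.
$$
We observe $Y(x)=f(x)+\sigma Z(x)$ for $x\in P$, where $f\in\mathcal F$ and the $Z(x)$ are independent standard Gaussian variables. With $\|\cdot\|$ the Euclidean norm, the risk of an estimator and the minimax risk of a class $\mathcal G$ are
$$
\mathrm{Err}(\tilde f,f)=\frac1n\,\mathbb E\|\tilde f-f\|^2,\qquad \mathfrak M(\mathcal G)=\inf_{\tilde f}\sup_{g\in\mathcal G}\mathrm{Err}(\tilde f,g).
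$$
The infimum includes estimators that know $\sigma$ and $\mathcal G$. The isotonic least squares estimator and its truncation are
$$
\hat f=\arg\min_{g\in\mathcal F}\|Y-g\|^2,\qquad \hat f_V=\min\{\max\{\hat f,0\},V\}.
$$

For a function $g$ and a set $A\subseteq P$, let $g(A)=\sum_{x\in A}g(x)$. Subsets of $P$ carry the induced order. A set $U\subseteq S$ is an *upper set* of $S$ if its indicator is isotonic on $S$, and its complement in $S$ is a *lower set*. The *width* $W(S)$ is the largest size of an antichain in $S$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. All proofs are in the supplement.

## 2 Preliminaries

### 2.1 Level sets of the estimator

We use the following classical properties of isotonic regression [24, Chapter 1].

**Fact 1.** *For every upper set $U$ of $P$ we have $(Y-\hat f)(U)\le0$, with equality when $U=\{\hat f>t\}$ for some $t$. The truncation $\hat f_V$ is the least squares estimator over $\mathcal F_V$. Moreover,*
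$$
\hat f(x)=\max_{U\ni x}\,\min_{L\ni x}\frac{Y(U\cap L)}{|U\cap L|},\tag{1}
$$
*where $U$ ranges over upper sets and $L$ over lower sets.*

### 2.2 Rescaling a minimax problem

We also use the standard fact that dilating a class increases its minimax risk at most quadratically.

**Fact 2.** *If $\mathcal G'\subseteq v+\lambda\mathcal G$ for some $v\in\mathbb R^P$ and $\lambda\ge1$, then $\mathfrak M(\mathcal G')\le\lambda^2\mathfrak M(\mathcal G)$.*

## 3 Bounding the Error at a Threshold

Throughout this section $\sigma=1$ and $f\in\mathcal F$ is fixed. We bound the error of overestimation. Underestimation is handled by reversing the order.

### 3.1 Squared error and level sets

For a threshold $t$, define
$$
A_t=\{x:f(x)\le t<\hat f(x)\},\qquad \phi_t(A)=\sum_{x\in A}(t-f(x)).
$$
Thus $A_t$ consists of the points wrongly placed above $t$, and $\phi_t$ charges each one its distance to the threshold. Integrating point by point gives
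$$
\|(\hat f-f)_+\|^2=2\int_{\mathbb R}\phi_t(A_t)\,dt,\qquad
\|(\hat f_V-f)_+\|^2=2\int_0^V\phi_t(A_t)\,dt,\tag{2}
$$
where the second identity assumes $f\in\mathcal F_V$. The noise on $A_t$ must cover this charge.

**Lemma 1.** *The set $A_t$ is an upper set of $\{f\le t\}$, and $\phi_t(A_t)\le Z(A_t)$.*

### 3.2 Complexity of upper sets

We measure the complexity of upper sets by a local packing number, in the tradition of Le Cam [20] and Birgé [2]; see also [21].

**Definition 1.** For $S\subseteq P$ and $r>0$, let $H_S(r)$ be the logarithm of the largest size of a family of upper sets of $S$ whose distinct members satisfy $r<|U\triangle U'|\le4r$. For $s>0$, put
$$
D(S,s)=\sup_{r>0}\min\{s^2r,H_S(r)\},\qquad
K(S,s)=\begin{cases}2D(S,s),&s<1,\\ 4W(S)e^{-s^2},&s\ge1.\end{cases}
$$

The quantity $D(S,s)$ describes the difficulty of locating a jump of height at most $s$ inside $S$. It is nondecreasing in $s$. It is at most $s^2|S|$, because $H_S(r)=0$ for $r\ge|S|$. The next lemma shows that it also controls the cost of approximating upper sets.

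**Lemma 2.** *For every $S\subseteq P$ we have $W(S)\le8D(S,1)$. Moreover, for every $s>0$ there is a family $\mathcal N$ of upper sets of $S$ such that:*

1. *every upper set $A$ of $S$ satisfies $|A\triangle U|\le K(S,s)/s^2$ for some $U\in\mathcal N$;*
2. *every upper set $A$ of $S$ satisfies $\sum_{U\in\mathcal N}e^{-s^2|A\triangle U|}\le e^{K(S,s)}$.*

*When $s\ge1$, we may take $\mathcal N$ to be the family of all upper sets of $S$.*

### 3.3 Chaining across widening bands

Define the *band* of height $a$ below $t$, and the total complexity of a partition into such bands, by
$$
B(t,a)=\{x:t-a<f(x)\le t\},\qquad \Lambda(a)=\sup_{t\in\mathbb R}\sum_{b\in\mathbb Z}D\big(B(t+ba,a),a\big).
$$
The bands in the sum are disjoint, so $\Lambda(a)\le a^2n$.

We approximate $A_t$ in stages, using at scale $s$ only its trace on $B(t,10s)$. A point that first enters at scale $s$ lies at least $5s$ below the threshold. Its charge under $\phi_t$ therefore pays for introducing it, and it is charged only once. The following lemma carries this out by chaining [14] with code lengths, as in [1].

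**Lemma 3.** *Let $s_j=2^j$ for $j\in\mathbb Z$. If $t$ is not a value of $f$, then*
$$
\mathbb E\,\phi_t(A_t)\le19\sum_{j\in\mathbb Z}\frac{K(B(t,10s_j),s_j)}{s_j}.\tag{3}
$$
*Consequently, for every interval $I$ of length $|I|\in(0,\infty]$,*
$$
\int_I\mathbb E\,\phi_t(A_t)\,dt\le C\sum_{j\le0}\min\{1,|I|/s_j\}\,\Lambda(10s_j).\tag{4}
$$
*Both bounds hold whenever the $Z(x)$ are independent and $\mathbb Ee^{\lambda Z(x)}\le e^{\lambda^2/2}$ for all real $\lambda$.*

For example, on a chain we have $H_S\le\log4$. For $f\in\mathcal F_V$ this gives $\Lambda(a)\le\min\{a^2n,(V/a+2)\log4\}$. Summing in (4) recovers the sharp univariate bound of Zhang [25],
$$
\mathbb E\|\hat f-f\|^2\le C\big(V^{2/3}n^{1/3}+\log(en)\big).\tag{5}
$$

### 3.4 Stacking the bands

A function that is isotonic on each band, and takes larger values on higher bands, is isotonic on $P$. We can therefore place independent priors on the bands, and their Bayes risks add. This bounds each term of (4) by a minimax risk.

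**Lemma 4.** *For every $a>0$, we have $\Lambda(a)\le Cn\,\mathfrak M(\mathcal B(f,a))$.*

## 4 Main Results

### 4.1 Upper bounds for every design

Our first theorem holds signal by signal. It compares least squares with estimators that are told the signal up to a uniform error $s$. Local minimax comparisons for univariate isotonic regression were studied in [6].

**Theorem 1.** *For every finite partial order, every $\sigma>0$ and every $f\in\mathcal F$,*
$$
\mathrm{Err}(\hat f,f)\le C\int_0^\sigma\mathfrak M(\mathcal B(f,s))\,\frac{ds}{s}.
$$
*If $f\in\mathcal F_V$, then also*
$$
\mathrm{Err}(\hat f_V,f)\le C\int_0^\sigma\min\{1,V/s\}\,\mathfrak M(\mathcal B(f,s))\,\frac{ds}{s}.
$$

Since $\mathfrak M(\mathcal B(f,s))\le s^2$, only logarithmically many scales contribute. This leads to the global comparison.

**Theorem 2.** *For every finite partial order and all $V,\sigma>0$, the minimax risk $R=\mathfrak M(\mathcal F_V)$ satisfies*
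$$
\sup_{f\in\mathcal F_V}\mathrm{Err}(\hat f,f)\le CR\Big(\log\frac{e\sigma^2}{R}+\frac{\sigma^2}{V^2}\Big),\qquad
\sup_{f\in\mathcal F_V}\mathrm{Err}(\hat f_V,f)\le CR\Big(\log\frac{e\sigma^2}{R}+\frac{\sigma}{V}\Big).
$$
*Both bounds remain true with $\log(e\sigma^2/R)$ replaced by $\log(en)$.*

Fix $V$ and $\sigma$. Along any sequence of designs, of any dimensions, least squares is uniformly consistent on $\mathcal F_V$ as soon as some estimator is. Moreover, every worst-case guarantee for any estimator transfers to least squares at the price of one logarithm. This includes the guarantees for block estimators on lattices with unequal sides in [10].

### 4.2 Matching lower bounds in the plane

Each term in Theorem 2 is necessary.

**Theorem 3.** *Suppose $n^{-1/8}\le V/\sigma\le n^{1/2}$. Then*
$$
\max_P\frac{\sup_{f\in\mathcal F_V}\mathrm{Err}(\hat f,f)}{\mathfrak M(\mathcal F_V)}\asymp\log(en)+\frac{\sigma^2}{V^2},\qquad
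\max_P\frac{\sup_{f\in\mathcal F_V}\mathrm{Err}(\hat f_V,f)}{\mathfrak M(\mathcal F_V)}\asymp\log(en)+\frac{\sigma}{V}.
$$
*The maxima may be taken over all partial orders with $n$ elements, or only over planar designs. In particular, for $V=\sigma=1$ and all large $n$, there is a planar design on which the minimax risk is at most $Cn^{-2/3}$, while both estimators have worst-case risk at least $cn^{-2/3}\log n$.*

The design alternates chains with copies of a self-similar order, which resembles the hierarchical lattices used to study directed polymers [11]. On a copy with $N$ points, the best upper set collects noise of order at least $\sqrt N\log N$, since each level of the hierarchy contributes a multiple of $\sqrt N$. Least squares pools this noise with the next chain and becomes biased along all of it. An estimator that fits the chains separately, and prunes a tree on each copy, avoids the logarithm.

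## 5 Extensions to Other Learning Problems

Gaussian noise and a correctly specified model are needed only to define the benchmark. For binary labels, we can use the minimax risk of the binary problem itself.

**Theorem 4.** *The following hold on every finite partial order.*

*(a) Let $Y=\mu+\sigma Z$, where $\mu\in\mathbb R^P$ is arbitrary and $Z$ satisfies the condition at the end of Lemma 3. Then the bounds of Theorem 1 hold with $f$ equal to the Euclidean projection of $\mu$ onto $\mathcal F$. Here $\mathfrak M$ still denotes the Gaussian minimax risk.*

*(b) Let the $Y(x)$ be independent Bernoulli variables with means $f(x)$, and let $R$ be the minimax risk over $\mathcal F_1$ in this model. Then $\sup_{f\in\mathcal F_1}\mathrm{Err}(\hat f,f)\le CR\log(e/R)$.*

The fixed-design bound also controls prediction at a new input.

**Corollary 1.** *Let $X_1,\dots,X_{n+1}$ be i.i.d. from a nonatomic distribution on $\mathbb R^d$, independent of the Gaussian noise. Let $f:\mathbb R^d\to[0,1]$ be measurable and isotonic, and let $\sigma=1$. Fit $\hat f_1$ to the first $n$ observations, and extend it by any measurable rule to an isotonic function $\tilde f:\mathbb R^d\to[0,1]$. If $\bar R$ is the expectation of $\mathfrak M(\mathcal F_1)$ for the design $\{X_1,\dots,X_{n+1}\}$, then*
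$$
\mathbb E\big(\tilde f(X_{n+1})-f(X_{n+1})\big)^2\le C\bar R\log(e/\bar R).
$$

**Remark 1.** The benchmark $\bar R$ allows the least favorable signal to depend on the design. We make no comparison with the minimax risk for a signal chosen before the design is drawn, which can be much smaller in high dimensions. For instance, $\lceil1.1^d\rceil$ uniform points of $\{0,1\}^d$ form an antichain with high probability, yet Fourier methods learn monotone functions from a sample of this size [5].

## 6 Conclusion

At a fixed signal-to-noise ratio, isotonic least squares is within a factor of order $\log n$ of the best estimator on every design, and some planar designs force this factor. The upper bound holds because the complexity that the estimator meets at different thresholds can be assembled into one problem that is hard for every estimator. It would be interesting to characterize the families of partial orders on which the ratio stays bounded.

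# Supplementary Material

Appendix A proves the results of the main text, and Appendix B contains three supporting lemmas. After dividing the data by $\sigma$, we may assume throughout that $\sigma=1$.

## A Main Proofs

**Proof of Fact 1.** The function $\hat f+\varepsilon\mathbf 1_U$ is isotonic for all $\varepsilon>0$. If $U=\{\hat f>t\}$, it is also isotonic for negative $\varepsilon$ close to zero. First-order optimality gives the first assertion.

It follows that, for every upper set $U$,
$$
(Y-t)(U)\le(\hat f-t)(U)\le(\hat f-t)(\{\hat f>t\})=(Y-t)(\{\hat f>t\}).
$$
For $g\in\mathcal F_V$ we have $\|Y-g\|^2=\|Y\|^2-2\int_0^V(Y-t)(\{g>t\})\,dt$. The choice $g=\hat f_V$ maximizes the integrand for every $t\in[0,V)$, which proves the second assertion. Formula (1) is [24, Theorem 1.4.4]. ∎

**Proof of Fact 2.** Suppose $Y$ has mean $v+\lambda g$ with $g\in\mathcal G$, and let $Z'$ be an independent standard Gaussian vector. Then $Y'=(Y-v)/\lambda+\sqrt{1-\lambda^{-2}}\,Z'$ has mean $g$ and unit Gaussian noise. For any estimator $\tilde g$, the estimator $v+\lambda\tilde g(Y')$ has risk $\lambda^2\mathrm{Err}(\tilde g,g)$. By Jensen's inequality, averaging it over $Z'$ does not increase the risk. ∎

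**Proof of Lemma 1.** Let $\hat U=\{\hat f>t\}$ and $U=\{f>t\}$. The set $A_t=\hat U\setminus U$ is the trace of an upper set on $\{f\le t\}$. By Fact 1,
$$
(Y-\hat f)(A_t)=(Y-\hat f)(\hat U)-(Y-\hat f)(\hat U\cap U)\ge0.
$$
Since $\hat f>t$ on $A_t$, we obtain
$$
(Y-t)(A_t)\ge0.\tag{A.1}
$$
The left side equals $Z(A_t)-\phi_t(A_t)$. ∎

**Proof of Lemma 2.** The case $S=\emptyset$ is trivial, so assume $W=W(S)\ge1$. The distance between two sets will mean the size of their symmetric difference.

*The width bound.* Fix an antichain of size $W$. Let $U_0$ consist of the points of $S$ that lie strictly above some member of it. Then $U_0$ is disjoint from the antichain, and $U_0\cup\omega$ is an upper set for every subset $\omega$ of the antichain.

By Hoeffding's inequality, a ball of radius $W/4$ contains at most a fraction $e^{-W/8}$ of these subsets. A maximal family with pairwise distances greater than $W/4$ therefore has at least $e^{W/8}$ members. Its diameter is at most $W$. Hence $H_S(W/4)\ge W/8$. This gives $D(S,1)\ge W/8$, and it also shows that $D(S,s)>0$ for all $s>0$.

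*The case $s<1$.* Put $D=D(S,s)$, $r_0=2D/s^2$ and $m=\lfloor e^D\rfloor$. For $r\ge r_0$ we have $s^2r>D$, so $H_S(r)\le D$ and $e^{H_S(r)}\le m$. Let $\mathcal N$ be a maximal family of upper sets with pairwise distances greater than $r_0$. Maximality gives property 1.

We claim that, for $k\ge1$, a subfamily of $\mathcal N$ with diameter at most $2^{k+1}r_0$ has at most $m^k$ members. For $k=1$ this follows from the definition of $H_S(r_0)$. For $k\ge2$, put $r=2^{k-1}r_0$ and choose, within the subfamily, a maximal set with pairwise distances greater than $r$. This set has diameter at most $4r$, and so has at most $m$ members. The balls of radius $r$ around them cover the subfamily, and each ball has diameter at most $2^kr_0$. The claim follows by induction.

If $m=1$, then $|\mathcal N|=1$ and property 2 is immediate. Otherwise $e^D\ge2$. At most $e^{kD}$ members of $\mathcal N$ lie within distance $2^kr_0$ of $A$, so
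$$
\sum_{U\in\mathcal N}e^{-s^2|A\triangle U|}\le e^D+\sum_{k\ge2}e^{kD-2^kD}\le e^D+\sum_{k\ge2}2^{-k}\le e^{2D}.
$$

*The case $s\ge1$.* Let $\mathcal N$ contain all upper sets, so that property 1 is trivial. By Dilworth's theorem [12], $S$ is a disjoint union of $W$ chains. An upper set is determined by the sizes of its traces on these chains. The distance between two upper sets is the $\ell_1$ distance between their vectors of sizes. Hence
$$
\sum_{U\in\mathcal N}e^{-s^2|A\triangle U|}\le\Big(\sum_{k\in\mathbb Z}e^{-s^2|k|}\Big)^W=\Big(1+\frac2{e^{s^2}-1}\Big)^W\le\exp\big(4We^{-s^2}\big).\qquad∎
$$

**Proof of Lemma 3.** Fix $t$ outside the range of $f$. Write $S_j=B(t,10s_j)$ and $K_j=K(S_j,s_j)$, and let $\mathcal N_j$ be the family that Lemma 2 provides for $(S_j,s_j)$. Choose $j_0<0\le j_1$ with $S_{j_0}=\emptyset$ and $S_{j_1}=\{f\le t\}$. Since $f$ is isotonic, $S_{j-1}$ is an upper set of $S_j$. Every member of $\mathcal N_{j-1}$ is therefore an upper set of $S_j$.

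*Step 1: a maximal inequality.* For $j_0<j\le j_1$, consider sequences $(U_{j_0},\dots,U_j)$ with $U_i\in\mathcal N_i$. Necessarily $U_{j_0}=\emptyset$. For each sequence define
$$
q_i=|U_i\triangle U_{i-1}|,\qquad \ell_j=\sum_{i=j_0+1}^j(K_i+s_i^2q_i).
$$
Summing successively over $U_j,U_{j-1},\dots$ and using property 2, we find that the sum of $e^{-\ell_j}$ over all sequences is at most one. Let
$$
\xi_j=\max\Big\{s_j\big(Z(U_j)-Z(U_{j-1})\big)-\tfrac12s_j^2q_j-\ell_j\Big\},
$$
with the maximum taken over the same sequences. The increment $Z(U_j)-Z(U_{j-1})$ is a signed sum of $q_j$ independent noise variables. Bounding the maximum by a sum gives $\mathbb Ee^{\xi_j}\le1$. By Jensen's inequality, $\mathbb E\xi_j\le0$.

*Step 2: approximating an upper set.* Let $A$ be any upper set of $\{f\le t\}$. For each $j$, let $U_j$ be a member of $\mathcal N_j$ nearest to $A\cap S_j$. Then $U_{j_1}=A$. Below, sums run over $j_0<j\le j_1$. Telescoping and using $\sum_{j\ge i}s_j^{-1}\le2/s_i$, we get
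$$
Z(A)\le\sum_j\Big(\frac{s_jq_j}2+\frac{\ell_j+\xi_j}{s_j}\Big)
\le\frac52\sum_js_jq_j+2\sum_j\frac{K_j}{s_j}+\sum_j\frac{\xi_j}{s_j}.\tag{A.2}
$$
Property 1 and the triangle inequality give
$$
q_j\le\frac{K_j}{s_j^2}+\frac{K_{j-1}}{s_{j-1}^2}+|A\cap(S_j\setminus S_{j-1})|.
$$
Every $x\in S_j\setminus S_{j-1}$ satisfies $t-f(x)\ge5s_j$, and $K_{j_0}=0$. Therefore
$$
\sum_js_jq_j\le3\sum_j\frac{K_j}{s_j}+\frac15\phi_t(A).
$$
Substituting into (A.2), we have, simultaneously for all $A$,
$$
Z(A)\le\frac12\phi_t(A)+\frac{19}2\sum_j\frac{K_j}{s_j}+\sum_j\frac{\xi_j}{s_j}.
$$
Now take $A=A_t$, apply Lemma 1, rearrange and take expectations. This proves (3).

*Step 3: integrating over thresholds.* Put $g_a(t)=D(B(t,a),a)$. We have $g_a\le\Lambda(a)$ pointwise, and
$$
\int_{\mathbb R}g_a(t)\,dt=\int_0^a\sum_{b\in\mathbb Z}g_a(t+ba)\,dt\le a\Lambda(a).
$$
Thus the integral of $g_a$ over any interval of length $|I|$ is at most $\min\{a,|I|\}\Lambda(a)$.

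For $j<0$ we have $K_j\le2g_{10s_j}(t)$, so
$$
\int_I\frac{K_j}{s_j}\,dt\le20\min\{1,|I|/s_j\}\,\Lambda(10s_j).
$$
For $j\ge0$, the set $S_j$ is a union of $s_j$ bands of height $10$. Width is subadditive, and $W(S)\le8D(S,10)$ for every $S$. Hence
$$
K_j\le32e^{-s_j^2}\sum_{b=0}^{s_j-1}g_{10}(t-10b),\qquad
\int_I\frac{K_j}{s_j}\,dt\le32e^{-s_j^2}\min\{10,|I|\}\,\Lambda(10).
$$
The factors $e^{-s_j^2}$ are summable over $j\ge0$. Since (3) excludes only finitely many thresholds, (4) follows. ∎

**Proof of Lemma 4.** Fix $t$. On each nonempty band $B(t+ba,a)$, use the prior of Lemma B.1 with base value $u=t+(b-1)a$. Draw these restrictions independently, and let $g$ be the resulting function on $P$.

If $x\preceq y$, then either both points lie in one band or $y$ lies in a higher band. In both cases $g(x)\le g(y)$. Also $\|g-f\|_\infty\le a$, so $g\in\mathcal B(f,a)$.

The observations outside a band are independent of the signal and the observations inside it. For estimation on that band, they act only as external randomization. Lemma B.1 therefore shows that every estimator has expected total squared error at least $c\sum_bD(B(t+ba,a),a)$ under this prior. The Bayes risk is at most the minimax risk, so this quantity is at most $n\,\mathfrak M(\mathcal B(f,a))$. Take the supremum over $t$. ∎

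**Proof of Theorem 1.** Since $\mathcal F$ is convex, $\mathcal B(f,\lambda s)\subseteq f+\lambda(\mathcal B(f,s)-f)$ for $\lambda\ge1$. Lemma 4 and Fact 2 thus give
$$
\Lambda(10s_j)\le Cn\,\mathfrak M(\mathcal B(f,s))\qquad\text{for }s\in[s_j/2,s_j].
$$
On this interval we also have $\min\{1,|I|/s_j\}\le\min\{1,|I|/s\}$. Integrating against $ds/s$ and summing over $j\le0$, we obtain from (4) that
$$
\int_I\mathbb E\,\phi_t(A_t)\,dt\le Cn\int_0^1\min\{1,|I|/s\}\,\mathfrak M(\mathcal B(f,s))\,\frac{ds}s.
$$
By (2), the choices $I=\mathbb R$ and $I=[0,V]$ bound the positive parts of the two errors.

For the negative parts, reverse the order. Replace $(Y,f)$ by $(-Y,-f)$ in the first case, and by $(V-Y,V-f)$ in the second. This changes the sign of the error and preserves the local minimax risks. ∎

**Proof of Theorem 2.** The estimator $Y$ shows that $R\le1$. Testing between the constant functions $0$ and $\min\{V,n^{-1/2}\}$ shows that
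$$
R\ge c\min\{V^2,1/n\}.\tag{A.3}
$$
For $f\in\mathcal F_V$ we have $\mathcal B(f,s)\subseteq-s+(1+2s/V)\mathcal F_V$. By Fact 2,
$$
\mathfrak M(\mathcal B(f,s))\le\min\big\{s^2,\ (2+8s^2/V^2)R\big\}.
$$
Split the integrals of Theorem 1 at $s=\sqrt R$. The first is at most $R/2+R\log(1/R)+4R/V^2$. For the second, use $\min\{1,V/s\}(2+8s^2/V^2)\le2+8s/V$, which gives the bound $R/2+R\log(1/R)+8R/V$.

Finally, (A.3) gives $\log(e/R)\le C\log(en)+2/V$. Since $1/V\le1+1/V^2$, the last assertion follows. ∎

**Proof of Theorem 3.** The upper bounds are Theorem 2. Both ratios are at least one and $V\ge n^{-1/8}$, so for the lower bounds we may assume that $n$ exceeds an absolute constant. It suffices to give one design for each of the terms $\log n$, $1/V^2$ and $1/V$.

Write $S\oplus S'$ for the order that places all of $S'$ above all of $S$. Write $S\sqcup S'$ for the order in which the two parts are incomparable. Both operations preserve planar designs: translate $S'$ far to the northeast of $S$ in the first case, and far to the southeast in the second. All our designs are built from single points by these operations.

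We will use the following consequence of Doob's inequality. On a chain with $N$ points,
$$
\mathbb E\max_L\,(-Z(L))\le2\sqrt N,\tag{A.4}
$$
where $L$ ranges over its lower sets.

*Step 1: the design for the logarithmic term.* Let $Q_0$ be a single point, and define
$$
Q_{i+1}=(Q_i\oplus Q_i)\sqcup(Q_i\oplus Q_i).\tag{A.5}
$$
Choose $j$ with $8^j\le n/V<8^{j+1}$. The assumed range of $V$ gives
$$
j\ge c\log n,\qquad V2^{j/2}\ge cn^{1/16},\qquad V2^j\asymp V^{2/3}n^{1/3}\ge n^{1/4}.\tag{A.6}
$$
Put $N=|Q_j|=4^j$. Let $w$ be the expected maximum of $Z(U)$ over upper sets of $Q_j$. By Lemma B.2,
$$
\frac{j2^j}{2\sqrt\pi}\le w\le2\cdot2^{3j/2}.
$$
Set $\Delta=2w/N$ and $m=\lfloor V/\Delta\rfloor$. For large $n$ we have $\Delta\le4\cdot2^{-j/2}\le V$. Hence
$$
\frac V{2\Delta}\le m\le\frac{\sqrt\pi\,V2^j}{j},\qquad 3mN\le\frac{3\sqrt\pi}{j}\,n\le n.
$$
For $0\le k<m$, let $G_k=\Gamma_k^-\oplus Q^{(k)}\oplus\Gamma_k^+$, where $Q^{(k)}$ is a copy of $Q_j$ and $\Gamma_k^\pm$ are chains with $N$ points. Let $\Gamma$ be a chain with $n-3mN$ points, and take
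$$
P=\Gamma\oplus G_0\oplus\cdots\oplus G_{m-1}.
$$

*Step 2: the minimax risk is small.* Let $f\in\mathcal F_V$. The union of $\Gamma$ and all the $\Gamma_k^\pm$ is a chain. Fit univariate isotonic regression to the observations on this chain alone. By (5) and (A.6), its expected total squared error is at most $CV2^j$.

On each $Q^{(k)}$, use the estimator of Lemma B.3. These copies lie one above another, so the oscillations of $f$ on them sum to at most $V$. Their combined error is therefore at most $C(m+V2^j)\le CV2^j$. We conclude that
$$
n\,\mathfrak M(\mathcal F_V)\le CV2^j.\tag{A.7}
$$

*Step 3: least squares is biased.* Let $f=0$ on $\Gamma$ and $f=k\Delta$ on $G_k$, so that $f\in\mathcal F_V$. Consider the event that the following hold for every $k$:

- some upper set $U_k$ of $Q^{(k)}$ has $Z(U_k)\ge3w/4$;
- every lower set $L$ of $Q^{(k)}$ has $Z(L)\ge-5w/4$;
- every lower set $L$ of $\Gamma_k^-$ or of $\Gamma_k^+$ has $Z(L)\ge-w/8$.

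These conditions concern $4m$ maxima, each a $\sqrt N$-Lipschitz function of the noise. The two maxima on $Q^{(k)}$ have mean $w$, because $\max_L(-Z(L))=\max_UZ(U)-Z(Q^{(k)})$. By (A.4), the maxima on the chains have mean at most $w/16$ for large $n$. Gaussian concentration bounds the failure probability by
$$
4m\exp\Big(-\frac{w^2}{512N}\Big)\le4ne^{-cj^2}\le\frac12.
$$

Work on this event. Fix $x\in\Gamma_k^+$ and put $t=k\Delta+\Delta/8$. The set
$$
U=U_k\cup\Gamma_k^+\cup G_{k+1}\cup\cdots\cup G_{m-1}
$$
is an upper set containing $x$. Let $L$ be any lower set containing $x$. Then $L\supseteq Q^{(k)}$, and the contribution of $G_k$ to $(Y-t)(U\cap L)$ is at least
$$
\frac{3w}4-\frac w8-2N\cdot\frac\Delta8=\frac w8.
$$
For $i>k$, we have $f-t\ge7\Delta/8=7w/(4N)$ on $G_i$. If $L\supseteq\Gamma_i^-$, the contribution of $G_i$ is at least
$$
\frac{7w}4-\frac w8-\frac{5w}4-\frac w8>0.
$$
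If there is an $i>k$ with $L\not\supseteq\Gamma_i^-$, consider the first one. Then $L\cap G_i\subseteq\Gamma_i^-$, and $L$ misses all later blocks. The contribution of this $G_i$ is at least $-w/8$.

In every case $(Y-t)(U\cap L)\ge0$. By (1), $\hat f(x)\ge t$. Since $t\le V$, also $\hat f_V(x)\ge t$. Both estimators thus have expected total squared error at least
$$
\frac12\,mN\Big(\frac\Delta8\Big)^2\ge\frac{Vw}{128}\ge cjV2^j.
$$
Together with (A.6) and (A.7), this gives a ratio of at least $c\log n$. It also proves the last sentence of the theorem.

*Step 4: the term $1/V^2$.* On an antichain, $\hat f=Y$ has risk $1$. The constant estimator $V/2$ has risk at most $V^2/4$.

*Step 5: the term $1/V$.* We may assume $V\le1/32$. Let $P=S\oplus\Gamma$, where $S$ is an antichain with $k=\lceil8Vn\rceil\le n/2$ points and $\Gamma$ is a chain with $n-k$ points. Estimate the signal by $V/2$ on $S$ and by univariate isotonic regression on $\Gamma$. By (5) and the inequality $nV^3\ge n^{5/8}$, we have $\mathfrak M(\mathcal F_V)\le CV^3$.

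Now let $f=0$. Note that $\mathbb EZ(x)_+>1/3$ and $Vn\ge n^{7/8}$. By Chebyshev's inequality, Markov's inequality and (A.4), with probability at least $1/2$,
$$
\sum_{x\in S}Z(x)_+\ge k/4\ge2Vn\qquad\text{and}\qquad Z(L)\ge-Vn\ \text{ for all lower sets }L\text{ of }\Gamma.
$$
On this event, apply (1) with $U=\{x\in S:Z(x)>0\}\cup\Gamma$. It gives $\hat f\ge V$ on $\Gamma$. Hence $\mathrm{Err}(\hat f_V,0)\ge V^2/4$, and the ratio is at least $c/V$. ∎

**Proof of Theorem 4.** (a) Let $\hat U=\{\hat f>t\}$ and $U=\{f>t\}$. Fact 1, applied to $\mu$ and its projection $f$, gives
$$
(\mu-f)(A_t)=(\mu-f)(\hat U\cup U)-(\mu-f)(U)\le0.
$$
Inequality (A.1) holds for any data, so
$$
0\le(Y-t)(A_t)\le Z(A_t)-\phi_t(A_t).
$$
Thus Lemma 1 remains valid. Lemma 3 uses only Lemma 1 and the stated noise condition. Lemma 4 is a statement about $f$ and the Gaussian minimax risk alone. The proof of Theorem 1 therefore applies unchanged.

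(b) By Hoeffding's lemma, $Z=Y-f$ satisfies the condition of Lemma 3. Fix $a\le10$ and $t$. At most $1/a+2$ of the bands $B(t+ba,a)$ are nonempty. List them in increasing order, and on the $i$th use the Bernoulli prior of Lemma B.1 with $u=1/4+(i-1)a/50$.

All values lie in $[1/4,3/4]$, because $(1/a+2)a/50<1/2$, and the resulting function is isotonic. The argument of Lemma 4 gives $\Lambda(a)\le CnR$. Since also $\Lambda(a)\le a^2n$, (2) and (4) yield
$$
\frac1n\mathbb E\|(\hat f-f)_+\|^2\le C\sum_{j\le0}\min\{4^j,R\}\le CR\log(e/R).
$$
For the negative part, reverse the order and replace $(Y,f)$ by $(1-Y,1-f)$. ∎

**Proof of Corollary 1.** Condition on all inputs and on the first $n$ responses, and put $v=\tilde f(X_{n+1})$. Let $h(y)$ be the value at $X_{n+1}$ of the least squares fit over $\mathcal F_1$ to all $n+1$ points, when the last response is $y$. By Fact 1, $h$ is nondecreasing.

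When $y=v$, the function $\tilde f$ minimizes the loss on the first $n$ points and has zero loss on the last. By uniqueness of the fit, $h(v)=v$. It follows that $h(Y_{n+1})\ge v$ when $Y_{n+1}\ge1$, and $h(Y_{n+1})\le v$ when $Y_{n+1}\le0$. Each of these events has conditional probability greater than $1/7$. Use the first if $v\ge f(X_{n+1})$ and the second otherwise. We obtain
$$
\mathbb E\big(v-f(X_{n+1})\big)^2\le7\,\mathbb E\big(h(Y_{n+1})-f(X_{n+1})\big)^2.
$$
By exchangeability, the last expectation is the expected fixed-design risk on $n+1$ points. Apply Theorem 2 conditionally on the design, and then Jensen's inequality to the concave function $r\mapsto r\log(e/r)$. ∎

## B Auxiliary Lemmas

**Lemma B.1.** *Let $S\subseteq P$, $a>0$ and $u\in\mathbb R$. Suppose the observations on $S$ are independent with means $g(x)$. Assume that they are Gaussian with unit variance, or that they are Bernoulli and $[u,u+a/50]\subseteq[1/4,3/4]$. Then there is a prior on isotonic functions $g:S\to[u,u+a/50]$ under which every estimator, possibly randomized, has expected total squared error at least $cD(S,a)$.*

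*Proof.* We may assume $D(S,a)>0$. Choose $r$ with
$$
\delta:=\min\{a^2r,H_S(r)\}\ge D(S,a)/2,
$$
and take a family of $m=e^{H_S(r)}\ge2$ upper sets as in Definition 1. Define $h>0$ by $h^2r=\delta/2500$, so that $h\le a/50$. Let $g=u+h\mathbf 1_U$, with $U$ uniform on the family.

In both models, the Kullback–Leibler divergence between two such hypotheses $g,g'$ is at most
$$
6\|g-g'\|^2\le24h^2r\le\tfrac14\log m.
$$
For $m\ge3$, Fano's inequality shows that every test has average error probability at least $3/4-\log2/\log3>1/10$. For $m=2$, the same lower bound of $1/10$ follows from Pinsker's inequality.

Distinct hypotheses are more than $h\sqrt r$ apart. Decode an estimate to the nearest hypothesis. Whenever the result is wrong, the squared error of the estimate is at least $h^2r/4$. The Bayes risk is therefore at least $h^2r/40\ge cD(S,a)$. ∎

**Lemma B.2.** *Let $Q_j$ be defined by (A.5), and let $w_j=\mathbb E\max_UZ(U)$, where $U$ ranges over the upper sets of $Q_j$. Then*
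$$
\frac{j2^j}{2\sqrt\pi}\le w_j\le2\cdot2^{3j/2}.
$$

*Proof.* By induction, $Q_j$ is a disjoint union of $2^j$ chains with $2^j$ points each. Applying (A.4) to each chain, with order and signs reversed, gives the upper bound.

Consider $Q_j\oplus Q_j$. Let $M_1,M_2$ be the maxima over upper sets of the top and bottom copies, and let $T_1,T_2$ be the total noise on these copies. An upper set either lies within the top copy or contains it. The overall maximum is therefore $\max\{M_1,T_1+M_2\}$. Maxima add over incomparable parts, so
$$
w_{j+1}=2\,\mathbb E\max\{M_1,T_1+M_2\}=2w_j+\mathbb E|T_1+M_2-M_1|.
$$
The pairs $(M_1,T_1)$ and $(M_2,T_2)$ are i.i.d. Hence
$$
2\,\mathbb E|T_1+M_2-M_1|=\mathbb E|T_1+M_2-M_1|+\mathbb E|T_2+M_1-M_2|\ge\mathbb E|T_1+T_2|=\frac{2^{j+1}}{\sqrt\pi}.
$$
Thus $w_{j+1}/2^{j+1}\ge w_j/2^j+1/(2\sqrt\pi)$. Since $w_0\ge0$, the lower bound follows. ∎

The last lemma uses penalized pruning of a fixed tree, as in [13], and a counting argument of the kind used for adaptive partitions in [9]. Write $\mathrm{osc}(S)=\max_Sf-\min_Sf$.

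**Lemma B.3.** *There is an estimator $\tilde f$ on $Q_j$ such that, for every isotonic $f$ and unit Gaussian noise,*
$$
\mathbb E\|\tilde f-f\|^2\le C\big(1+2^j\,\mathrm{osc}(Q_j)\big).
$$

*Proof.* The recursion (A.5) defines a tree of subsets of $Q_j$ in which every node other than a singleton has four children. For a pruned subtree $T$, let $F_T$ be the space of functions that are constant on its leaves. The dimension of $F_T$ is the number of leaves. A subtree with $\ell$ leaves has $(4\ell-1)/3\le2\ell$ nodes, and it is determined by listing in preorder which nodes are leaves. There are therefore at most $4^\ell$ such subtrees, and $\sum_T8^{-\dim F_T}\le1$.

We use the following case of [4, Theorem 2]. If a finite family of nonzero linear spaces satisfies this summability condition, then least squares penalized by a sufficiently large absolute multiple of the dimension satisfies
$$
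\mathbb E\|\tilde f-f\|^2\le C\min_T\Big\{\min_{g\in F_T}\|f-g\|^2+\dim F_T\Big\}.\tag{B.1}
$$

It remains to exhibit a good subtree. For a node $S$, put $\nu(S)=\sqrt{|S|}\,\mathrm{osc}(S)$. Each child $S'$ satisfies $\nu(S')\le\nu(S)/2$. The four children form two pairs, and within each pair one child lies entirely above the other. Their four oscillations thus sum to at most $2\,\mathrm{osc}(S)$, so $\sum_{S'}\nu(S')\le\nu(S)$. By induction, the values of $\nu$ on any family of disjoint nodes sum to at most $\nu(Q_j)$.

Split exactly the nodes with $\nu(S)>1$. This defines a pruned subtree, because $\nu$ does not decrease toward the root and vanishes on singletons. For each integer $i\ge0$, the nodes with $\nu(S)\in(2^i,2^{i+1}]$ are disjoint, since $\nu$ at least doubles from child to parent. There are at most $2^{-i}\nu(Q_j)$ of them.

The subtree therefore has at most $2\nu(Q_j)$ internal nodes and at most $1+6\nu(Q_j)$ leaves. On each leaf $S$, the best constant approximation has squared error at most $\nu(S)^2\le1$. Since $\nu(Q_j)=2^j\,\mathrm{osc}(Q_j)$, inequality (B.1) completes the proof. ∎
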